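# Two-Sided Bounds on the Minimum Maneuver Time of a Rate-Constrained Crane with Arbitrarily Many Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies rest-to-rest motion of a gantry crane whose trolley has a speed limit and may not reverse. The load is a linear structure with finitely or infinitely many modes, each with damping ratio at most $1/\sqrt2$, and modes may be repeated to impose robustness. The delay is the excess of the minimum time over the rigid-body time. It is bounded above and below, for every displacement, by one explicit modal sum in which the crowding of frequencies acts as additional damping. The bounds agree up to absolute constants in the value and the argument of the sum, and up to an additive logarithmic term which cannot be removed. Convergence of the sum is necessary and sufficient for a maneuver to exist. For every undamped structure that meets this condition, the delay of long maneuvers is asymptotically at most one period of the slowest mode, and this constant is sharp. The one-period bound can fail for lightly damped structures.

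## 1. Introduction

Input shaping removes residual vibration by placing zeros of the command at the poles of the structure [1]. Repeated zeros give robustness to modal uncertainty, and several modes are handled by cascading filters or by solving all constraints together [2]. Both measures lengthen the maneuver. This tradeoff has been studied for particular families of shapers [3] and by numerical optimal control [4].

Stein and Singh [5] posed the minimum time problem for a crane with trolley velocity in $[0,V_m]$. They solved it for one undamped mode and reduced the multi-mode underdamped problem to a nonlinear program in the switch times. Keppler [6] gave an analytical solution for a force-limited structure with one mode. For cables, O'Connor [7] used a wave model with a velocity limit, and Petit and Rouchon [8] used flatness. Controllability with inputs of one sign is classical in finite dimensions [9] and has been studied for wave equations [10]. These works do not determine how the minimum time depends on a general spectrum.

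The closest results are in harmonic analysis. Beurling and Malliavin [11] determined when the Fourier transform of a nonzero compactly supported function can vanish on a given sequence. Their function has arbitrary sign, and their density ignores every finite set of modes. For finitely many undamped modes, the shortest positive shaper is dual to the longest zero-free interval of a trigonometric polynomial. Kozma and Oravecz [12] bounded this length by that of the cascaded shaper and found it exactly for certain arithmetic progressions; see also [13]. Zeros of transforms of positive measures on a half-line were studied by Ostrovskii [14]. None of these problems involves a speed limit.

This paper treats the problem of [5] for every spectrum with damping ratios at most $1/\sqrt2$. Its contributions are: (1) a proof that a structure which admits any nonzero vibration-free command of finite duration can be moved any distance without reversal, (2) two-sided bounds on the minimum time and the delay, with constants independent of the structure and the displacement, (3) a sharp one-period bound on the delay of long maneuvers of undamped structures that can be moved at all, and (4) an example in which light damping increases this delay by an unbounded factor.

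Several tools are borrowed. The lower bound is a quantitative form of the necessity argument in Beurling–Malliavin theory. Lemma 3 plays the role of the energy method of Beurling and Malliavin, or of Nazarov's lemma [15]. The use of Hörmander's $\bar\partial$ estimate in this subject is due to Bourgain; see Cohen [16]. Deducing positivity from the dominance of a transform along one axis is in the spirit of Bergweiler and Eremenko [17]. The one-period bound uses Beurling's extremal function [18].

Section 2 poses the problem and states the main theorem. Sections 3 and 4 prove its lower and upper bounds. Sections 5 and 6 treat long maneuvers without and with damping, and Section 7 gives examples.

## 2. Multi-Mode System

The trolley velocity is $V_mv(t)$, and the modal deflections, suitably scaled, satisfy
$$\ddot q_k+2\sigma_k\dot q_k+(\sigma_k^2+\omega_k^2)q_k=-\dot v,\qquad k=1,\dots,m,$$
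where $m\le\infty$. Throughout the paper,
$$0<\omega_1\le\omega_2\le\cdots,\qquad 0\le\sigma_k\le\omega_k,\qquad \omega_k\to\infty\ \text{ if } m=\infty. \tag{1}$$
The middle condition says that the damping ratios are at most $1/\sqrt2$. Write
$$\hat v(z)=\int v(t)e^{-izt}\,dt,\qquad z=x+iy,\qquad y_+=\max(y,0),\qquad \lambda_k=\omega_k+i\sigma_k .$$
A compactly supported function or measure *cancels the spectrum* if its transform vanishes at all $\lambda_k$ and $-\bar\lambda_k$, counted with multiplicity. Such a command leaves every mode at rest. Listing a mode $r$ times requires a zero of order $r$, and $r=2$ is the robust design of [5].

For a displacement $x_f>0$, the rigid-body time is $L=x_f/V_m$. The minimum time $t_f=t_f(L)$ is the least $T$ for which some measurable $v$, vanishing outside $[0,T]$, satisfies
$$0\le v\le1,\qquad \int v\,dt=L,\qquad v\text{ cancels the spectrum}. \tag{2}$$
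If (2) is infeasible, $t_f=\infty$. Otherwise the minimum is attained, by weak-* compactness. The *delay* is $D(L)=t_f-L$.

Let $n_k(s)=\#\{j:|\omega_j-\omega_k|\le s\}$. The *crowding number* of mode $k$ on the time scale $T>0$ is
$$N_k(T)=\sup\{N\in\mathbb N:\ n_k(N/T)\ge N\}\in[1,\infty].$$
It is the largest $N$ such that $N$ modes lie within $N/T$ of $\omega_k$. If $n=n_k(s)\ge Ts$, then $n_k(n/T)\ge n$. Hence
$$n_k(s)\le\max\{N_k(T),\,Ts\}\qquad(s\ge0). \tag{3}$$
Define the two times
$$B(T)=\sum_k\frac{\sigma_k+N_k(T)/T}{\omega_k^2},\qquad \tau=\inf\{T>0:\ B(T)\le T\}. \tag{4}$$
The function $B$ is nonincreasing, so $\tau<\infty$ exactly when $B$ is finite somewhere. Since $B(T)\ge1/(T\omega_1^2)$, one has $\tau\ge1/\omega_1$.

Below, $c$ and $C$ denote positive absolute constants which may change from line to line.

**Theorem 1.** *Under (1), the following are equivalent.*

* *(a) $B(T)<\infty$ for some $T$.*
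* *(b) $t_f(L)<\infty$ for every $L>0$.*
* *(c) Some nonzero integrable function of compact support, of arbitrary sign, cancels the spectrum.*

*If they hold, then for every $L>0$*
$$c\,(L+\tau)\le t_f(L)\le L+C\tau, \tag{5}$$
*and, with $T=L+\tau$,*
$$c\,B(CT)-\frac1{\omega_1}\ \le\ D(L)\ \le\ C\,B(cT)+\frac C{\omega_1}\log\bigl(2+\min\{m,\omega_1T\}\bigr). \tag{6}$$
*The upper bounds are achieved by a velocity which rises monotonically, cruises, and falls monotonically.*

Eq. (5) shows that the delay is of order $\tau$ when $L$ is small compared with $\tau$. Eq. (6) describes how it decreases for longer maneuvers. The statement is invariant under a change of time unit, and **Sections 3 and 4 take $\omega_1=1$**.

## 3. Limits on the Maneuver Time

The first restriction comes from the sign of the command alone.

**Lemma 1.** *If a nonzero nonnegative measure $\mu$ on $[0,T]$ cancels the spectrum, then $k\le T\omega_k$ for all $k$.*

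*Proof.* One has $|\hat\mu(z)|\le\hat\mu(0)e^{Ty_+}$, and $\hat\mu$ has at least $2k$ zeros in $|z|\le\sqrt2\,\omega_k$. The mean of $y_+$ over a circle of radius $R$ centered on the real axis is $R/\pi$. Jensen's formula with $R=e\sqrt2\,\omega_k$ gives $2k\le TR/\pi\le2T\omega_k$. ∎

The second restriction is that crowded zeros force the transform to be small on an interval.

**Lemma 2.** *Suppose $k\le T\omega_k$ for all $k$. Let $F$ be an entire function which vanishes at the $\lambda_k$ with multiplicity, and suppose that $F(i)\ne0$ and*
$$|F(z)|\le e^{Ty_+}\max\{1,\ 1/(2|z|)\}.$$
*Then $B(100T)\le C\Gamma$, where $\Gamma=T+1-\log|F(i)|$.*

*Proof.* The function $e^{iTz}F(z)$ is bounded in the upper half-plane, and $\int_{\mathbb R}\log^+|F|\,dx\le1$. The Poisson–Jensen inequality at $z=i$ gives
$$\frac1\pi\int_{\mathbb R}\frac{\log^-|F(x)|}{1+x^2}\,dx+\frac12\sum_k\log\Bigl(1+\frac{4\sigma_k}{\omega_k^2+(\sigma_k-1)^2}\Bigr)\le\Gamma,$$
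where $\log^-=\max(-\log,0)$. By (1), the $k$th logarithm in the sum is at least $\sigma_k/\omega_k^2$. Thus
$$\int_{\mathbb R}\frac{\log^-|F(x)|}{1+x^2}\,dx+\sum_k\frac{\sigma_k}{\omega_k^2}\le\pi\Gamma. \tag{7}$$

Put $S=100T$, $N_k=N_k(S)$, $\ell_k=N_k/S$ and $J_k=[\omega_k-\ell_k,\omega_k+\ell_k]$. If $n_k(N/S)\ge N$, the counting hypothesis gives $N\le T(\omega_k+N/S)$. Hence $N_k$ is finite and $\ell_k\le\omega_k/99$. The claim is that
$$\int_{J_k}\log^-|F|\,dx+\sum_{\omega_j\in J_k}\sigma_j\ \ge\ \tfrac12N_k\ell_k. \tag{8}$$
At least $N_k$ modes have $\omega_j\in J_k$. If at least $N_k/2$ of them have $\sigma_j>\ell_k$, then (8) holds. Otherwise at least $N_k/2$ zeros lie within $3\ell_k$ of each $x\in J_k$. The circle of radius $9\ell_k$ about $x$ lies in $|z|\ge1/2$, so Jensen's formula gives
$$\log|F(x)|\le\frac{9T\ell_k}{\pi}-\frac{N_k}2\log3\le-\frac{N_k}2 .$$
This again gives (8).

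Fix a finite set of indices. Go through it in order of decreasing $\ell_k$, and select $k$ when $J_k$ is disjoint from the intervals already selected. Each index $j$ in the set then has a selected $k$ with $\ell_j\le\ell_k$ and $|\omega_j-\omega_k|\le2\ell_k$. By (3), at most $2N_k$ indices correspond to one $k$. Therefore
$$\sum_j\frac{\ell_j}{\omega_j^2}\le C\sum_{k\text{ selected}}\frac{N_k\ell_k}{\omega_k^2}\le C\Gamma,$$
by (7), (8) and disjointness. Exhausting the spectrum and adding the damping sum from (7) proves the lemma. ∎

Now let $v$ solve (2) with $T=t_f$. The function $1-v$ is nonnegative on $[0,T]$ and has integral $D$ there. Consequently
$$|\hat v(z)|\le e^{Ty_+}\min\{L,\ D+2/|z|\}.$$
With $M=\min\{L,D+4\}$, Lemma 1 shows that Lemma 2 applies to $F=\hat v/M$. The integral $\hat v(i)=\int ve^t\,dt$ is smallest when the mass of $v$ is placed as early as possible, so
$$\hat v(i)\ge e^L-1\ge\frac{L\,e^L}{1+L}. \tag{9}$$
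It follows that $\Gamma\le D+1+\log(1+M)\le2D+5$, and
$$B(100\,t_f)\le C\,(D+1). \tag{10}$$
Lemma 1 gives $t_f\ge1$, so the right side of (10) is at most $Ct_f$. As $B$ is nonincreasing, $\tau\le Ct_f$. Together with $t_f\ge L$, this is the lower bound in (5).

Lemma 2 also shows that (c) implies (a). Translate the function in (c) into $[0,T]$. Its transform is nonzero and of exponential type, so $k=O(\omega_k)$. Enlarge $T$ until $k\le T\omega_k$ for all $k$. After division by a suitable power of $z-i$ and by a constant, the transform satisfies the hypotheses of Lemma 2.

## 4. Control Profile Design

The acceleration and the deceleration are designed separately. Each is a positive shaper which may be long, but whose mass is concentrated near one end.

**Proposition 1.** *Let $T>0$ satisfy $B(T)<\infty$, and put $b=B(T)+\log(2+T)$. There are a number $A\le C(T+b)$ and probability densities $\mu_1,\mu_2$ on $[0,A]$, each cancelling the spectrum, such that*
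$$\int t\,\mu_1(t)\,dt\le Cb,\qquad\int(A-t)\,\mu_2(t)\,dt\le Cb .$$

The proof begins by assigning an artificial decay rate $\rho_k$ to each mode, chosen so that the corresponding all-pass filter has bounded group delay.

**Lemma 3.** *For any finite set $J$ of modes and any $T>0$, there are positive numbers $\rho_k\ge\sigma_k$, $k\in J$, such that*
$$\sum_{k\in J}\rho_k\le2\sum_{k\in J}\Bigl(\sigma_k+\frac{N_k(T)}T\Bigr),\qquad \sum_{k\in J}P_k(x)\le8\pi T\quad(x\in\mathbb R),$$
*where $P_k(x)=\rho_k/\bigl((x-\omega_k)^2+\rho_k^2\bigr)$.*

*Proof.* All indices range over $J$. Put $z_k=\omega_k+i\rho_k$ and maximize
$$\frac12\sum_{j,k}\log|z_k-\bar z_j|-2\pi T\sum_k\rho_k$$
over positive $\rho_k\ge\sigma_k$. This function tends to $-\infty$ at infinity and when some $\rho_k\to0$, so a maximizer exists. At the maximizer,
$$H_k:=\sum_j\frac{\rho_j+\rho_k}{|z_k-\bar z_j|^2}\le2\pi T,$$
with equality whenever $\rho_k>\sigma_k$.

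Given a real $x$, let $z_k$ be nearest to $x$. Then $|z_k-\bar z_j|\le2|x-z_j|$ for every $j$. Hence $\sum_jP_j(x)\le4H_k\le8\pi T$.

For the other estimate, let $f_k(s)=4\rho_k^2/(s^2+4\rho_k^2)$. Symmetrization gives
$$2\pi T\sum_k(\rho_k-\sigma_k)\le\sum_k\rho_kH_k=\frac12\sum_{j,k}\frac{(\rho_j+\rho_k)^2}{|z_k-\bar z_j|^2}\le\sum_{j,k}f_k(|\omega_j-\omega_k|).$$
The last step uses $\rho_j+\rho_k\le2\max(\rho_j,\rho_k)$. By (3),
$$\sum_jf_k(|\omega_j-\omega_k|)\le\int_0^\infty\bigl(N_k(T)+Ts\bigr)\bigl(-f_k'(s)\bigr)\,ds=N_k(T)+\pi T\rho_k .$$
Thus $\pi T\sum\rho_k\le2\pi T\sum\sigma_k+\sum N_k(T)$. ∎

The next ingredient is Hörmander's theorem [19, Theorem 4.4.2]. If $\varphi\not\equiv-\infty$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial\eta=\psi$ has a solution with
$$\int_{\mathbb C}|\eta|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\psi|^2e^{-2\varphi}. \tag{11}$$

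*Proof of Proposition 1.* Write $B=B(T)$. Apply Lemma 3 to each octave $\{k:2^n\le\omega_k<2^{n+1}\}$, $n\ge0$, and let $R_n$ be the sum of the $\rho_k$ in that octave. Then
$$\sum_nR_n4^{-n}\le8B. \tag{12}$$

**Step 1: a potential with poles at the required zeros.** Let
$$U_k(z)=\log\frac{|x-\omega_k+i(|y|+\rho_k)|}{|z-\lambda_k|}.$$
In the sense of distributions, $\Delta U_k=2P_k(x)\delta(y)-2\pi\delta_{\lambda_k}$. Since $\rho_k\ge\sigma_k$,
$$0\le U_k\le\frac{2\rho_k}{|z-\lambda_k|},\qquad|\nabla U_k|\le\frac{2\rho_k}{|z-\lambda_k|^2}\quad(y\ne0).$$
Fix a smooth $\theta:\mathbb C\to[0,1]$ which equals $1$ on $[\frac34,\frac54]\times[-2,2]$ and is supported in $[\frac12,\frac32]\times[-3,3]$. Put $\theta_k(z)=\theta(z/\omega_k)$. Where $\theta_k$ is not locally constant, $|z-\lambda_k|\ge\omega_k/4$. The product rule therefore gives
$$\Delta(\theta_kU_k)\le2\theta_kP_k(x)\delta(y)+C\rho_k\omega_k^{-3}\,\mathbf 1_{\{|y|\le3\omega_k\}}.$$
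Define the locally finite sum
$$W(z)=\sum_k\bigl[(\theta_kU_k)(z)+(\theta_kU_k)(-\bar z)\bigr]\ge0 .$$
At a given $x$, only modes with $2|x|/3\le\omega_k\le2|x|$ contribute, and these lie in at most three octaves. Hence
$$\Delta W\le48\pi T\,\delta(y)+C_1\sum_nR_n8^{-n}\,\mathbf 1_{\{|y|\le6\cdot2^n\}} \tag{13}$$
with an absolute $C_1$. On the support of $W$ one has $|x|\ge1/2$ and $|y|\le6|x|$, and so $|x|\ge\frac17\sqrt{1+y^2}$.

**Step 2: a short positive pulse.** Let $0<\varepsilon\le1/2$, to be fixed in Step 4, and let $K$ be a large absolute constant. Set
$$M_n=\bigl\lceil K\bigl(R_n2^{-n}+n+\log(1/\varepsilon)\bigr)\bigr\rceil .$$
Let $g_0$ be the density of a sum of independent random variables, of which $M_n$ are uniform on $[0,2^{-n}]$ for each $n\ge0$. Its support is $[0,\ell]$, where by (12)
$$\ell=\sum_nM_n2^{-n}\le CK\bigl(B+\log(1/\varepsilon)\bigr). \tag{14}$$
With $h_0(y)=\log\int_0^1e^{yt}\,dt$, put
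$$h(y)=\log\hat g_0(iy)=\sum_nM_nh_0(2^{-n}y).$$
The function $h_0''$ is positive and is bounded below on $[-6,6]$. For $K$ large enough, $h''(y)$ therefore dominates the last term of (13).

Write $\langle z\rangle=|x+i(1+|y|)|$ and $\Omega=\{|x|\ge\frac1{20}\sqrt{1+y^2}\}$. For $z\in\Omega$, take the least $n\ge0$ with $|z|\le2^n$. Then $\zeta=2^{-n}z$ lies in the compact set $\{|\zeta|\le1,\ |\operatorname{Re}\zeta|\ge1/50\}$. On this set,
$$\Bigl|\int_0^1e^{-i\zeta t}\,dt\Bigr|\le q\,e^{h_0(\operatorname{Im}\zeta)}$$
with an absolute $q<1$. The same inequality holds everywhere with $q=1$. Thus $|\hat g_0(z)|\le q^{M_n}e^{h(y)}$. Since $\langle z\rangle\le2^{n+1}$, taking $K\log(1/q)\ge7$ gives
$$|\hat g_0(z)|\le\varepsilon\langle z\rangle^{-6}e^{h(y)}\qquad(z\in\Omega). \tag{15}$$
The constant $K$ is now fixed.

**Step 3: exact cancellation.** Put
$$S=48\pi T+8,\qquad A=S+\ell,\qquad p(y)=h(y)+Sy_+,\qquad\varphi=p-W-4\log\langle z\rangle .$$
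One has $\Delta\log\langle z\rangle=2(1+x^2)^{-1}\delta(y)$. Together with (13) and the bound on $h''$, this shows that $\varphi$ is subharmonic.

Let $\nu$ be any probability measure on $[0,S]$, and let $F_0=\hat g_0\hat\nu$. By (15), $|F_0|\le\varepsilon\langle z\rangle^{-6}e^p$ on $\Omega$. Put $\chi(z)=\chi_0\bigl(x/\sqrt{1+y^2}\bigr)$, where $\chi_0$ is a fixed smooth cutoff which equals $1$ on $[-\frac1{20},\frac1{20}]$ and is supported in $[-\frac1{10},\frac1{10}]$. The gradient of $\chi$ is bounded and is supported in a part of $\Omega$ where $W=0$.

For $\psi=F_0\bar\partial\chi$, the right side of (11) is thus at most $C\varepsilon^2\int\langle z\rangle^{-4}\le C\varepsilon^2$. Since $1+|z|^2\le\langle z\rangle^2$, the solution satisfies
$$\int_{\mathbb C}|\eta|^2e^{2W-2p}\langle z\rangle^4\le C\varepsilon^2. \tag{16}$$
The function $E=(\chi-1)F_0-\eta$ is entire. Near a required zero $\lambda$ of multiplicity $r$, one has $F_0+E=-\eta$, and $e^{2W}$ is at least a positive multiple of $|z-\lambda|^{-2r}$. So (16) forces $F_0+E$ to vanish at $\lambda$ to order at least $r$.

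By (15) and (16), $\int|E|^2e^{-2p}\langle z\rangle^4\le C\varepsilon^2$. Since $0\le p'\le A$, the mean value inequality on discs of radius $1/A$ gives
$$|E(z)|\le CA\varepsilon\,e^{p(y)}\langle z\rangle^{-2}.$$
The integral $f(t)=\frac1{2\pi}\int E(x+iy)e^{it(x+iy)}\,dx$ is therefore independent of $y$, and
$$|f(t)|\le CA\varepsilon\,\frac{e^{p(y)-ty}}{1+|y|}\qquad\text{for every real }y. \tag{17}$$
As $p(y)\le Ay_+$, letting $y\to\pm\infty$ shows that $f$ vanishes outside $(0,A)$. Fourier inversion gives $\hat f=E$, so $g_0*\nu+f$ cancels the spectrum. The required zeros are symmetric under $z\mapsto-\bar z$, so the real part $g_0*\nu+\operatorname{Re}f$ does too.

**Step 4: positivity.** Let $g=g_0*\mathbf 1_{[0,S]}$. It is positive on $(0,A)$ and vanishes elsewhere. Convolutions of log-concave functions are log-concave [20], and so are their pointwise limits. Hence $g$ is log-concave.

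For $t\in(0,A)$, a supporting line of $\log g$ at $t$ provides a $y$ for which $g(s)e^{ys}$ is largest at $s=t$. For this $y$,
$$A\,g(t)e^{ty}\ge\hat g(iy)=e^{h(y)}\int_0^Se^{ys}\,ds\ge\frac{e^{p(y)}}{1+|y|}.$$
Comparison with (17) gives $|f|\le C_2A^2\varepsilon\,g$, with an absolute $C_2$.

Take $\varepsilon=\varepsilon_0(2+T+B)^{-4}$ with $\varepsilon_0\le1/2$. By (14), $A\le C(2+T+B)\log(1/\varepsilon_0)$. A small absolute $\varepsilon_0$ therefore makes $C_2A^4\varepsilon\le1$. With this choice,
$$|f|\le S^{-2}g,\qquad\ell\le Cb,\qquad A\le C(T+b).$$

Finally choose $\nu=(1-1/S)\delta_0+S^{-2}\mathbf 1_{[0,S]}\,dt$. The function $\mu=g_0*\nu+\operatorname{Re}f$ satisfies
$$\tfrac78\,g_0\le\mu\le g_0+2S^{-2}g .$$
It is nonnegative, its mass is at least $7/8$, and its first moment is at most $\ell+2A/S\le Cb$. Normalizing it gives $\mu_1$. Replacing $\delta_0$ by $\delta_S$ gives $\mu_2$ in the same way. ∎

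*Completion of the proof of Theorem 1.* Assume (a), and take any $T$ with $B(T)<\infty$. Let $d\le Cb$ be the sum of the two moments in Proposition 1. Put $T'=\max\{2A,L+d\}$ and
$$v(t)=\int_{-\infty}^t\bigl[\mu_1(s)-\mu_2(s-T'+A)\bigr]\,ds .$$
This velocity rises from $0$ to $1$, cruises, and returns to $0$ by time $T'$. It cancels the spectrum, and its integral is $T'-d\ge L$. Multiplying it by $L/(T'-d)$ gives a solution of (2). So, with an absolute $C_3\ge1$,
$$t_f\le\max\{C_3T,L\}+C_3\bigl(B(T)+\log(2+T)\bigr)\qquad\text{for every }T>0. \tag{18}$$
This proves (b), and (b) clearly implies (c).

Taking $T=2\tau$ in (18) and using $\tau\ge1$ gives the upper bound in (5). That bound and (10) give the lower bound in (6).

For the upper bound in (6), put $T_1=c(L+\tau)$. By (5), the constant $c\le1$ can be chosen so that $C_3T_1\le t_f/2$. Let $T\le T_1$. If $L\ge C_3T$, then (18) gives $D\le C_3b$. Otherwise it gives $t_f\le t_f/2+C_3b$. In both cases
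$$D\le2C_3\bigl(B(T)+\log(2+T)\bigr).$$
Take $T=\min\{T_1,m^2\}$. For finite $m$ one has $N_k\le m$, and so $B(m^2)\le\sum_k\sigma_k/\omega_k^2+1\le B(T_1)+1$. Also $\log(2+T)\le2\log(2+\min\{m,L+\tau\})$. This gives (6). ∎

## 5. Undamped System

For long maneuvers of an undamped structure, the sum $B$ in (6) tends to zero and only the additive terms remain. In this limit they can be replaced by a sharp constant.

**Theorem 2.** *Assume (1), let all $\sigma_k=0$, and suppose $B(T)<\infty$ for some $T$, which is automatic if $m<\infty$. Then*
$$\frac2{\omega_1}\le\limsup_{L\to\infty}D(L)\le\frac{2\pi}{\omega_1}. \tag{19}$$
*The upper bound is attained by $\omega_k=k\omega_1$, $k=1,2,\dots$. The lower bound is attained whenever the distinct frequencies are linearly independent over $\mathbb Q$, whatever their multiplicities.*

*Proof.* Take $\omega_1=1$. Call $w$ a *start-up deficit* if it is compactly supported in $[0,\infty)$, satisfies $0\le w\le1$, and
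$$G(z)=1-iz\hat w(z)$$
vanishes at all $\pm\omega_k$ with multiplicity. For large $T'$, the function $v(t)=1-w(t)-w(T'-t)$ on $[0,T']$ then takes values in $[0,1]$, and
$$iz\hat v(z)=G(z)-e^{-izT'}G(-z).$$
So $v$ cancels the spectrum, and $D(L)\le2\int w$ for all large $L$.

Put $\kappa=1$ in the independent case and $\kappa=\pi$ otherwise, and fix $\epsilon>0$. Lemma 4 in the Appendix shows that, for each finite $K$, the first $K$ modes have a start-up deficit $w$ with $\int w\le\kappa+\epsilon$. This gives $\limsup D\le2\kappa$ for finite $m$.

If $m=\infty$, fix $T$ with $B(T)<\infty$ and apply Proposition 1, rescaled, to the modes $k>K$. Deleting modes does not increase crowding numbers, so
$$\int t\,\mu_1\,dt\le\frac CT\sum_{k>K}\frac{N_k(T)}{\omega_k^2}+C\,\frac{\log(2+\omega_{K+1}T)}{\omega_{K+1}} .$$
Choose $K$ so that this is less than $\epsilon$. With $\mathbf H$ the Heaviside function, define $\tilde w$ by
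$$\mathbf H-\tilde w=\mu_1*(\mathbf H-w).$$
Then $\tilde w$ has compact support in $[0,\infty)$, takes values in $[0,1]$, and satisfies $1-iz\hat{\tilde w}=\hat\mu_1G$. It is a start-up deficit for the whole spectrum, with
$$\int\tilde w=\int w+\int t\,\mu_1\le\kappa+2\epsilon .$$
Hence $\limsup D\le2\kappa$ in this case as well.

For the lower bound, suppose $v$ solves (2) on $[0,T']$ with $T'=(2n+1)\pi$. Since $\hat v(1)=0$,
$$T'-L=\int_0^{T'}(1-v)\,dt\ge\Bigl|\int_0^{T'}e^{-it}\,dt\Bigr|=2 .$$
For $L=T'-2+\epsilon$ one must therefore have $t_f>T'$, that is, $D>2-\epsilon$.

Finally let $\omega_k=k$. Here $N_k(T)=1$ for $T>4$, so $B(T)<\infty$ for such $T$. If $v$ solves (2), every nonconstant Fourier coefficient of $\sum_jv(t+2\pi j)$ vanishes, and this sum equals $L/2\pi$ almost everywhere. If $t_f<2\pi(n+1)$, the sum has at most $n$ nonzero terms on a set of positive measure, and so $L\le2\pi n$. Thus $L=2\pi n+\epsilon$ has delay at least $2\pi-\epsilon$. ∎

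## 6. Lightly Damped System

One might expect damping to shorten the maneuver. In the proof of Lemma 4, however, the cancellation is spread over a very long interval, and damping erases the effect of distant actions. The following example shows that Theorem 2 needs the absence of damping and that the logarithm in (6) is necessary.

**Theorem 3.** *For every sufficiently large $m$, there are $m$ frequencies $\omega_k\in[1,2]$ such that, with $\sigma_k=m^{-2}$,*
$$B(T)\le\frac1m+\frac{m^2}T\quad\text{for all }T>0,\qquad D(L)\ge c\log m\quad\text{for all }L\ge1 .$$

*Proof.* The bound on $B$ follows from $N_k\le m$. Choose the frequencies so that
$$\Bigl|\frac1m\sum_k\omega_k^{\,j}e^{i\omega_kt}-\int_1^2x^je^{ixt}\,dx\Bigr|\le m^{-1/3}\qquad(j=0,1,2,\ \ |t|\le m^3). \tag{20}$$
Independent uniform frequencies satisfy (20) with probability tending to one. Indeed, at a fixed $t$, Hoeffding's inequality bounds the probability of a deviation above $m^{-1/3}/2$ by $4\exp(-cm^{1/3})$. The difference in (20) is $16$-Lipschitz in $t$, so a union bound over a grid of spacing $1/m$ suffices.

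Let $\sigma=m^{-2}$, let $v$ solve (2) with $T=t_f$, and put $w(s)=1-v(T-s)$ on $[0,T]$. Define
$$G(z)=-iz\,e^{izT}\hat v(z)=1-e^{izT}+iz\int_0^Tw(s)e^{izs}\,ds .$$
Then
$$G(x+i\sigma)=\int e^{ixs}\,d\alpha_0(s)+x\int e^{ixs}\,d\alpha_1(s),$$
where $\alpha_0=e^{-\sigma s}(\delta_0-\delta_T-\sigma w\,ds)$ and $\alpha_1=ie^{-\sigma s}w\,ds$. Each measure has total variation at most $2+D$, of which at most $(2+D)e^{-m}$ lies beyond $s=m^3$.

Expand $|G(x+i\sigma)|^2$ as a sum of double integrals, and apply (20) where both variables are at most $m^3$. Since $G(\omega_k+i\sigma)=0$ for every $k$,
$$\int_1^2|G(x+i\sigma)|^2\,dx\le C(2+D)^2m^{-1/3}.$$
The function $F(z)=G(z)/\bigl((2+D)(z+i)\bigr)$ is bounded by $1$ in the upper half-plane. The Poisson inequality in $y>\sigma$ and the concavity of the logarithm give
$$\log|F(i)|\le c\int_1^2\log|F(x+i\sigma)|\,dx\le C-c\log m .$$
On the other hand, (9) and $L\ge1$ give $|F(i)|\ge e^{-D}/\bigl(4(2+D)\bigr)$. Hence $D\ge c\log m$ for large $m$. ∎

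## 7. Examples

**Many modes.** For $m$ undamped modes and $L\ge m^2/\omega_1$, Eq. (6) gives $D\le C\log(2+m)/\omega_1$. By comparison, convolving a rectangular pulse with a positive shaper adds the length of the shaper. If the frequencies lie in one octave and the shaper cancels them, that length is at least $m/(2\omega_1)$ by Lemma 1.

**Robust control.** Listing every mode $r$ times replaces $N_k(T)$ by $rN_k(T/r)$. Therefore $B(T)$ becomes $rB(T/r)$ and $\tau$ becomes $r\tau$. For every structure covered by Theorem 1, the robust minimum time is comparable to $L+r\tau$.

**Cables.** Suppose infinitely many undamped frequencies satisfy $\omega_{k+1}-\omega_k\ge\gamma>0$, as for a string or a uniform hanging chain. Then $N_k(T)=1$ for $T>4/\gamma$, and $B(T)=T^{-1}\sum_k\omega_k^{-2}<\infty$. All modes can be brought to rest exactly without reversing the trolley, and (19) applies.

**Clustered modes.** The growth rate of the frequencies does not determine the minimum time. The undamped spectrum $\omega_k=k$ has $\tau\le4$. Round each frequency down to a power of two, and keep the first $J$ octaves. For $T\ge8$, each of the $2^n$ modes at frequency $2^n$ has crowding number $2^n$. Hence $B(T)=J/T$, and $\tau=\sqrt J$ for $J\ge64$. If all octaves are kept, no maneuver exists.

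## 8. Conclusions

For a linear crane model with damping ratios at most $1/\sqrt2$, the modal sum (4) decides whether a non-reversing rest-to-rest maneuver exists. It determines the minimum time up to absolute factors, and the delay in the sense of (6). When a maneuver exists and there is no damping, the delay of long maneuvers is asymptotically at most one period of the slowest mode, regardless of the number of modes and the order of robustness. With light damping it can grow like the logarithm of the number of modes. The absolute constants in Theorem 1 have not been evaluated, and Section 4 proves that near-optimal profiles exist without giving them in closed form.

## Appendix

**Lemma 4.** *Let the spectrum be finite and undamped, with $\omega_1=1$, and let $\epsilon>0$. There is a start-up deficit with $\int w\le\pi+\epsilon$. If the distinct frequencies are linearly independent over $\mathbb Q$, there is one with $\int w\le1+\epsilon$.*

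Let $\xi_1,\dots,\xi_d$ be the distinct frequencies, each of multiplicity at most $r$. Let $\kappa$ be $\pi$ or $1$ in the two cases.

### Approximate cancellation

The first step is to find, for every $\delta>0$, a function $w_0$ of compact support in $[0,\infty)$ with
$$0\le w_0\le\tfrac12,\qquad\int w_0\le\kappa,\qquad\Bigl|\hat w_0(\xi_a)-\frac1{i\xi_a}\Bigr|<\delta\quad(a=1,\dots,d). \tag{A-1}$$

Beurling's function $\mathcal B$ is entire of exponential type $2\pi$. On the real line it is bounded and satisfies $\mathcal B\ge\operatorname{sgn}$ and $\int(\mathcal B-\operatorname{sgn})=1$ [18]. Put $\beta(t)=\frac12\bigl(1-\mathcal B(-t/2\pi)\bigr)$ and $u=\mathbf H-\beta$. Then $u\ge0$ almost everywhere and $\int u=\pi$.

The Fourier transform of $\beta'$ is supported in $[-1,1]$, and $u'=\delta_0-\beta'$. So $\hat u(x)=1/(ix)$ for $|x|>1$, and by continuity for $|x|=1$. A truncation of $u$ is a bounded nonnegative function of compact support which meets the last two conditions of (A-1) with $\kappa=\pi$.

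In the independent case, each number $1/(i\xi_a)$ lies in the closed unit disc and is thus the mean of two unimodular numbers. Kronecker's theorem gives $t_1,t_2$ for which $\frac12(e^{-i\xi_at_1}+e^{-i\xi_at_2})$ is within $\delta$ of $1/(i\xi_a)$ for all $a$. Two narrow pulses of mass $\frac12$ at $t_1$ and $t_2$ meet the same two conditions with $\kappa=1$.

By Dirichlet's theorem, there are arbitrarily large $s$ for which all $e^{-i\xi_as}$ are arbitrarily close to $1$. In either case, average many translates of the function by such $s$, chosen to have disjoint supports in $[0,\infty)$. This preserves the mass and the strict inequalities, and it reduces the supremum below $\frac12$. Thus (A-1) holds.

### Exact cancellation

For large $R$, seek
$$w(t)=w_0(t)+\frac{\mathbf 1_{[0,R]}(t)}R\Bigl[\frac\epsilon2+2\operatorname{Re}\sum_{a=1}^dQ_a(t/R)\,e^{i\xi_at}\Bigr], \tag{A-2}$$
where the $Q_a$ are complex polynomials of degree less than $r$. Since $w$ is real, it suffices that $\hat w(z)-1/(iz)$ vanish to order $r$ at each $\xi_a$. These conditions read
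$$\int w(t)\,(t/R)^je^{-i\xi_at}\,dt=\frac{j!}{R^j(i\xi_a)^{j+1}}\qquad(0\le j<r).$$
They form a square real-linear system for the coefficients of the $Q_a$. By the Riemann–Lebesgue lemma, its matrix and right side converge, as $R\to\infty$, to those of
$$\int_0^1Q_a(s)\,ds=\frac1{i\xi_a}-\hat w_0(\xi_a),\qquad\int_0^1Q_a(s)s^j\,ds=0\quad(1\le j<r).$$
The limiting system is invertible, because each block is the Gram matrix of $1,s,\dots,s^{r-1}$. Its solution satisfies $\max_{[0,1]}|Q_a|\le C_r\delta$, where $C_r$ depends only on $r$.

Choose $\delta<\epsilon/(4dC_r)$, then $w_0$, and then $R$ large. The system is solvable, and the bracket in (A-2) lies in $[0,\epsilon]$ for $0\le t\le R$. Hence $0\le w\le\frac12+\epsilon/R\le1$ and $\int w\le\kappa+\epsilon$. ∎
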